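# A short proof of simultaneous inpainting and separation of cartoon and texture

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image made of an edge and a texture, with a strip removed, can be completed and split into its two parts by one $\ell^1$ minimization over a shearlet frame and a Gabor frame. The main theorem of Do, Levie and Kutyniok states that the error decays faster than any power of the scale. We give a short proof, under weaker assumptions on the texture, based on pointwise bounds for sums of frame elements. The printed statement needs two corrections, both used tacitly in the original argument. We show that neither can be omitted.

## 1. Introduction

Edges are sparse in directional systems such as shearlets, while oscillating patterns are sparse in Gabor systems. Elad, Starck, Querre and Donoho [5] used sparsity of this kind to separate cartoon from texture and to fill in missing pixels at the same time.

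Asymptotic guarantees were first proved for each task alone. Donoho and Kutyniok [3] treated the separation of points from curves, and Kutyniok [10] that of cartoon from texture. Inpainting was analyzed by King, Kutyniok and Zhuang [8] and by Genzel and Kutyniok [6]. For the combined task, King and Murphy [9] gave an abstract error bound, and Do, Levie and Kutyniok [2] obtained the convergence theorem that concerns us here. Do [1] later extended their approach to several components. References to [2] are to its arXiv version.

### 1.1. Separation and inpainting through pointwise bounds

The proof in [2] chooses a cluster of elements in each frame. It shows that each component is nearly supported on its cluster, and then estimates six cluster coherences, one of them quoted from [6].

Two observations shorten this. First, the Gabor cluster may contain *all* translates at the frequencies of the texture. The texture then has no coefficients outside it. Second, the absolute values of the elements of each cluster add up to a function that is easy to bound. What remains follows from Hölder's inequality and one integration by parts.

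The reduction in Section 2 is not new. It is the argument of [3], in the form given in [9] and [2]. The shearlet cluster is essentially that of [6] and [2]. Splitting the error into its known and missing parts appears in [9] and [1]. Bounding $L^1$ concentration by pointwise estimates goes back to Logan and to Donoho and Stark [4].

### 1.2. Our contribution

- We prove the main theorem of [2], with the two corrections below (Theorem 5.1). The proof is in Sections 6–8. The only result we quote is that universal shearlets form a Parseval frame.
- We remove the bound in [2] on the number of texture frequencies per shearlet, and all bounds on the size of the texture coefficients.
- We show that the corrections are needed (Section 9). With the sharp frequency cutoff in the cartoon of [2], the objective is identically $+\infty$, so we use a smooth cutoff. The claim about the error inside the strip is false for superexponentially thin strips, so we exclude them from that claim only.

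## 2. A general recovery guarantee

Let $\Psi$ and $G$ be frames for $L^2(\mathbb R^2)$, and let $P$ be the orthogonal projection onto the missing part. For a subfamily $\Lambda$ of either frame, write
$$\|f\|_\Lambda=\sum_{\varphi\in\Lambda}|\langle f,\varphi\rangle| .$$

> **Algorithm (Inp-Sep).** Given $(1-P)f$, return a minimizer $(\mathcal C^\star,\mathcal T^\star)$ of the cost $\|X\|_\Psi+\|Y\|_G$ over all $X,Y\in L^2$ with $(1-P)(X+Y)=(1-P)f$.

**Lemma 2.1.** *Let $\Lambda\subset\Psi$ and $\Gamma\subset G$ satisfy*
$$\|u\|_\Lambda+\|z\|_\Gamma\le\tfrac14\big(\|u\|_\Psi+\|z\|_G\big)\quad\text{whenever }(1-P)(u+z)=0.\tag{1}$$
*If $f=\mathcal C+\mathcal T$ and $(\mathcal C,\mathcal T)$ has finite cost, then every minimizer satisfies*
$$\|\mathcal C^\star-\mathcal C\|_\Psi+\|\mathcal T^\star-\mathcal T\|_G\le4\delta,\qquad \delta:=\|\mathcal C\|_{\Psi\setminus\Lambda}+\|\mathcal T\|_{G\setminus\Gamma}.$$

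*Proof.* Put $u=\mathcal C^\star-\mathcal C$ and $z=\mathcal T^\star-\mathcal T$. Let $S=\|u\|_\Psi+\|z\|_G<\infty$ and $S_0=\|u\|_\Lambda+\|z\|_\Gamma$. Compare the two costs coefficient by coefficient, using $|a+b|-|a|\ge-|b|$ on the clusters and $|a+b|-|a|\ge|b|-2|a|$ off them. Minimality and (1) give
$$0\ge -S_0+(S-S_0)-2\delta\ge S/2-2\delta.\qquad\square$$

## 3. Models of texture and cartoon

We write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and $\langle t\rangle=(1+|t|^2)^{1/2}$.

### 3.1. Texture

Let $\hat g\in C^\infty(\mathbb R^2)$ be supported in $[-1,1]^2$, with $\sum_{n\in\mathbb Z^2}|\hat g(\xi+n)|^2=1$. Given $s>0$, a set $I_T\subset\mathbb Z^2$ and complex numbers $d_n$, the texture is
$$\mathcal T_s(x)=\sum_{n\in I_T}d_n\,s\,g(sx)\,e^{2\pi i s\,n\cdot x}.$$

### 3.2. Cartoon

Let $w\in C_c^\infty(\mathbb R)$, with $0\le w\le1$ and $w\not\equiv0$. The cartoon is the step $w(x_1)\mathbf 1_{\{x_2\le0\}}$ with its lowest vertical frequencies removed:
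$$\hat{\mathcal C}(\xi)=\frac{i\,\chi(\xi_2)}{2\pi\xi_2}\,\hat w(\xi_1).\tag{2}$$
Here $r>0$ is fixed, and $\chi$ is any smooth function that vanishes near $0$ and equals $1$ for $|\xi_2|\ge r$. In [2], $\chi=\mathbf 1_{\{|\xi_2|\ge r\}}$. This is the first correction.

### 3.3. The missing strip

For $h>0$, the projection $P$ is multiplication by $\mathbf 1_{\{|x_1|\le h\}}$.

## 4. The two frames

The constants in $\lesssim$ may depend on the windows, on $w,\chi,\alpha,\epsilon$, and on orders of differentiation or decay. They never depend on scales, $s$, $h$ or frame indices.

### 4.1. Gabor frame

The family $G=(g_{m,n})_{m,n\in\mathbb Z^2}$ is defined by
$$\hat g_{m,n}(\xi)=s^{-1}\hat g(\xi/s-n)\,e^{\pi i\,\xi\cdot m/s},\qquad\text{so that}\quad |g_{m,n}(x)|=s\,|g(sx+m/2)|.$$
Fourier series on the squares $sn+[-s,s]^2$ show that $G$ is tight with bound $4$. Thus $f=\frac14\sum\langle f,g_{m,n}\rangle g_{m,n}$ and $\|f\|_2\le\|f\|_G$. Rescaling $G$ to a Parseval frame would only change constants.

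Since $g$ is a Schwartz function,
$$\sum_m|g_{m,n}(x)|\lesssim s,\tag{3}$$
and $|g_{m,n}|$ has integral $O(1)$ along every horizontal or vertical line. Expanding $f$ in the frame gives
$$\sup_{x_2}\int|f|\,dx_1+\sup_{x_1}\int|f|\,dx_2\lesssim\|f\|_G.\tag{4}$$

### 4.2. Universal shearlet frame

Let $\hat\phi$ be smooth, with $0\le\hat\phi\le1$, equal to $1$ on $[-\frac1{16},\frac1{16}]$ and supported in $[-\frac18,\frac18]$. Put
$$\hat\Phi(\xi)=\hat\phi(\xi_1)\hat\phi(\xi_2),\qquad W(\xi)=\big(\hat\Phi(\xi/4)^2-\hat\Phi(\xi)^2\big)^{1/2},\qquad W_p(\xi)=W(4^{-p}\xi).$$
As in [2, 6], $W$ is taken to be smooth. It vanishes unless $\frac1{16}<|\xi|_\infty<\frac12$, and it equals $1$ for $\frac18\le|\xi|_\infty\le\frac14$. Let $v$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}|v(t-l)|^2=1$, $v(0)=1$, and $v^{(k)}(0)=0$ for $k\ge1$.

Fix $\alpha\in(0,2)$. As in [2, Subsections 5.2 and 6.4], let $\alpha_p\,p$ be the integer at most $2p-1$ that is nearest to $\alpha p$. Put
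$$R_p=4^p,\qquad L_p=2^{\alpha_pp}\asymp2^{\alpha p},\qquad L_0=1.$$
The system $\Psi$ consists of lattice translates of the following *generators*.

- *Horizontal generators* of scale $p\ge0$ and shear $l\in\mathbb Z$, $|l|<R_p/L_p$, are given by
$$\hat\psi(\xi)=(R_pL_p)^{-1/2}\,W_p(\xi)\,v\Big(\frac{R_p\xi_2}{L_p\xi_1}-l\Big).$$
Their lattice is $R_p^{-1}\mathbb Z\times L_p^{-1}\mathbb Z$.
- *Vertical generators* and their lattices are obtained by swapping the coordinates.
- *Boundary generators* have $l=\pm R_p/L_p$. They use the horizontal formula on $|\xi_2|\le|\xi_1|$ and the vertical one elsewhere. For $p\ge1$ they carry a fixed normalizing constant, and their lattice is $(2R_p)^{-1}\mathbb Z\times(2L_p)^{-1}\mathbb Z$. For $p=0$ it is $\mathbb Z^2$. One lattice serves both cones, as smoothness in frequency requires.
- The function $\Phi$ has lattice $\mathbb Z^2$. We assign it scale $0$.

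By [6, Theorem 3.4], which builds on [7], $\Psi$ is a Parseval frame of Schwartz functions. Thus $f=\sum_{\psi\in\Psi}\langle f,\psi\rangle\psi$ and $\|f\|_2\le\|f\|_\Psi$.

Call a generator *aligned* if it is vertical, $p\ge1$ and $|l|\le1$.

**Lemma 4.1.** *Let $\psi$ be a generator of scale $p$.*

*(a) We have $\|\psi\|_1\lesssim(R_pL_p)^{-1/2}$ and $\|\nabla\psi\|_1\lesssim(R_p/L_p)^{1/2}$. Each derivative of $\hat\psi$ is $O(1)$.*

*(b) If $\psi$ is aligned, then $\psi(x)=(R_pL_p)^{1/2}\theta(L_px_1,R_px_2)$, with $\theta$ in a fixed bounded subset of the Schwartz space. Moreover $|\xi_2|\ge R_p/32$ on $\operatorname{supp}\hat\psi$.*

*(c) If $p\ge1$ and $\psi$ is not aligned, then $|\xi_1|\ge L_p/32$ on $\operatorname{supp}\hat\psi$.*

*Proof.* Scale $0$ has finitely many generators, so let $p\ge1$ and $q=L_p/R_p\le\frac12$. For a horizontal or boundary generator write
$$\psi(x)=(R_pL_p)^{1/2}\theta(Bx),\qquad B=\begin{pmatrix}R_p&lL_p\\0&L_p\end{pmatrix}.$$
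Substitute $\xi=B^T\zeta=(R_p\zeta_1,\,L_p(l+\tau)\zeta_1)$, where $\tau=\zeta_2/\zeta_1$. Up to the normalizing constant,
$$\hat\theta(\zeta)=W\big(\zeta_1,\,ql\zeta_1+q\zeta_2\big)\,V(\tau).$$
In the horizontal case $V=v$. In the boundary case $V(\tau)=v(\tau)$ for $l\tau\le0$, and $V(\tau)=v(-\tau/(1+q|\tau|))$ for $l\tau\ge0$. These two pieces join smoothly because $v$ is flat at $0$.

In both cases $V$ is supported in $[-2,2]$ and has uniformly bounded derivatives. Since $|ql|\le1$, on the support of $\hat\theta$ we have $\frac1{32}\le|\zeta_1|\le\frac12$ and $|\zeta_2|\le1$. Hence $\theta$ stays in a bounded subset of the Schwartz space. Vertical generators are obtained by swapping coordinates.

Part (a) follows because the entries of $B$ are at most $R_p$ in modulus, and those of $B^{-1}$ are at most $1$. For the formula in (b), absorb the bounded shear into $\theta$. The support statements follow from the substitution, using $|l+\tau|\ge1$ for vertical generators with $|l|\ge2$. $\square$

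## 5. The separation and inpainting theorem

### 5.1. The problem at scale $j$

At scale $j$ we are given a band size $s=s_j>0$ and a half-width $h=h_j>0$. They determine $G$ and $P=P_j$. We abbreviate $R=R_j$ and $L=L_j$, and define
$$\hat{\mathcal C}_j=W_j\hat{\mathcal C},\qquad \hat{\mathcal T}_j=W_j\hat{\mathcal T}_{s}.$$
Both functions belong to $C_c^\infty(\mathbb R^2)$. The algorithm is applied to $f_j=\mathcal C_j+\mathcal T_j$.

Let $\mathcal A_{s,j}=\{n\in\mathbb Z^2: R/16<s|n|_\infty\le R/2\}$, and let $I_T^\pm$ be the set of lattice points within distance $1$ of $I_T$. Our only assumption on the texture is that, for large $j$,
$$1\le|I_T^\pm\cap\mathcal A_{s,j}|\le L/s.\tag{5}$$
The upper bound is a hypothesis in [2, Subsection 6.3]. The lower bound follows from the energy matching condition $\sum_{n\in I_T\cap\mathcal A_{s,j}}|d_n|^2\asymp2^{-2j}$ assumed there. Note that (5) implies $s\le L=o(R)$.

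### 5.2. Main result

**Theorem 5.1.** *Assume (5), and let $0<h_j=o(2^{-(\alpha_j+\epsilon)j})$ for some $0<\epsilon<(2-\alpha)/2$. Then (Inp-Sep) has a solution of finite cost at every scale. Any solutions $(\mathcal C_j^\star,\mathcal T_j^\star)$ satisfy the following as $j\to\infty$.*

*(i) For every $N$,*
$$\frac{\|\mathcal C_j^\star-\mathcal C_j\|_2+\|\mathcal T_j^\star-\mathcal T_j\|_2}{\|\mathcal C_j\|_2+\|\mathcal T_j\|_2}=o(2^{-Nj}).$$

*(ii) Suppose that $w(0)\ne0$ and*
$$h_j\ge2^{-Aj}\quad\text{for some }A\text{ and all large }j.\tag{6}$$
*Then*
$$\frac{\|P_j(\mathcal C_j^\star-\mathcal C_j)\|_2}{\|P_j\mathcal C_j\|_2}\to0\qquad\text{and}\qquad\frac{\|P_j(\mathcal T_j^\star-\mathcal T_j)\|_2}{h_j2^{-j}}\to0.$$

*(iii) Even without (6), $\|P_j(\mathcal T_j^\star-\mathcal T_j)\|_2=o(h_j^{1/2}2^{-Nj})$ for every $N$.*

Parts (i) and (ii) are the conclusions of the theorem in [2, Subsection 6.5], where $\epsilon<(2-\alpha_j)/3$. Its corollary is the case of constant $s_j$.

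Condition (6) is the second correction. It is used without mention in the last two displays of [2, Section 10]. Without it the second limit in (ii) can fail (Proposition 9.2). We do not decide whether the first limit, taken alone, holds without (6).

The proof of the theorem is completed in Section 8. From now on $j$ is large, and $M=2^{\epsilon j}$.

## 6. Relative sparsity of the two components

### 6.1. Texture

Call $Q\subset\mathbb Z^2$ *admissible* if
$$s|Q|\le100L\qquad\text{and}\qquad s|n|_\infty\ge R/32\ \text{ for all }n\in Q.$$
The associated Gabor cluster is $\Gamma=(g_{m,n})_{m\in\mathbb Z^2,\,n\in Q}$.

**Lemma 6.1.** *There is an admissible $Q$ with $s|Q|\le81L$ and $\|\mathcal T_j\|_{G\setminus\Gamma}=0$.*

*Proof.* Let $Q$ consist of all $n$ such that $\langle\mathcal T_j,g_{m,n}\rangle\ne0$ for some $m$. For $n\in Q$ there are $n'\in I_T$ and $\xi$ with
$$W_j(\xi)\ne0,\qquad|\xi/s-n|_\infty<1,\qquad|\xi/s-n'|_\infty<1.$$
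Hence $s|n|_\infty\ge R/16-s\ge R/32$ and $|n-n'|_\infty\le1$.

The point $n'$ satisfies $R/(16s)-1<|n'|_\infty<R/(2s)+1$. Unless it is one of four outer corner points, either $n'$ or one of its four nearest neighbours lies in $\mathcal A_{s,j}$. By (5) there are at most $5L/s+4\le9L/s$ such points $n'$. Therefore $|Q|\le81L/s$. $\square$

### 6.2. Cartoon

The shearlet cluster $\Lambda$ consists of the elements $\psi(\cdot-t)$ of $\Psi$ for which $\psi$ is aligned, its scale $p$ satisfies $|p-j|\le1$, and $|t_2|\le M/R$.

**Lemma 6.2.** *For every $w\in C_c^\infty(\mathbb R)$ and every $N$, we have $\|\mathcal C_j\|_{\Psi\setminus\Lambda}\lesssim R^{-N}$.*

*Proof.* Only generators with $|p-j|\le1$ contribute. There are $O(R)$ of them, and their lattices lie in $(8R)^{-1}\mathbb Z^2$. For each one,
$$\langle\mathcal C_j,\psi(\cdot-t)\rangle=\int H(\xi)e^{2\pi i t\cdot\xi}d\xi,\qquad H=\hat w(\xi_1)\,\frac{i\chi(\xi_2)}{2\pi\xi_2}\,W_j\,\overline{\hat\psi}.$$
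The function $H$ is smooth and supported in $[-R,R]^2$.

Suppose $\psi$ is not aligned. By Lemma 4.1(c), $|\xi_1|\gtrsim L\asymp R^{\alpha/2}$ on the support of $H$. There every derivative of $\hat w$ is $O(R^{-N})$, and the other factors have bounded derivatives. Integration by parts bounds the coefficient by a constant times $R^{2-N}\langle t\rangle^{-3}$. The sum over $t$ and over all such generators is $O(R^{5-N})$.

Suppose $\psi$ is aligned. By Lemma 4.1(b), $|\xi_2|\asymp R$ on the support of $H$, and $|\partial_1^a\partial_2^bH|\lesssim R^{-b}$. The coefficient is therefore $O(R^2\langle t_1\rangle^{-2}\langle Rt_2\rangle^{-N})$. The sum over $|t_2|>M/R$ and over the nine such generators is $O(R^3M^{1-N})$.

Since $M=R^{\epsilon/2}$ and $N$ is arbitrary, the lemma follows. $\square$

## 7. Joint concentration on the clusters

**Proposition 7.1.** *For all large $j$ and every admissible $Q$, the clusters $\Lambda$ and $\Gamma$ satisfy (1).*

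*Proof.* Let $u=-z$ off the strip. We may assume $\|u\|_\Psi+\|z\|_G<\infty$.

*The shearlet cluster.* Put $E(x_2)=\sup_{x_1}\sum_{\psi\in\Lambda}|\psi(x)|$. Summing the decay bound of Lemma 4.1(b) over the horizontal translates gives
$$E(x_2)\lesssim(RL)^{1/2}\sum_{|p-j|\le1}\ \sum_{|k|\le4M}\langle R_px_2-k\rangle^{-2}.$$
Hence
$$\|E\|_\infty\lesssim(RL)^{1/2},\qquad\|E\|_1\lesssim M(L/R)^{1/2},\qquad\|E\|_2^2\le\|E\|_\infty\|E\|_1\lesssim ML.$$
We use Cauchy–Schwarz on the strip and (4) off it:
$$\begin{aligned}\|u\|_\Lambda&\le\int_{|x_1|\le h}E(x_2)|u|\,dx+\int E(x_2)|z|\,dx\\&\lesssim(hML)^{1/2}\|u\|_\Psi+M(L/R)^{1/2}\|z\|_G.\end{aligned}\tag{7}$$

*The Gabor cluster.* By (3) and $s|Q|\lesssim L$,
$$\|f\|_\Gamma\lesssim L\|f\|_1.\tag{8}$$
Together with (4), this gives $\|Pz\|_\Gamma\lesssim hL\|z\|_G$. We claim that
$$\|(1-P)\psi\|_\Gamma\lesssim(L/R)^{1/2}\qquad\text{for every }\psi\in\Psi.\tag{9}$$
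If $\psi$ has scale $p\ge j$, this follows from (8) and $\|\psi\|_1\lesssim(RL)^{-1/2}$.

If $p<j$, we integrate by parts once. Given $n\in Q$, choose $k\in\{1,2\}$ with $|n_k|=|n|_\infty\ge R/(32s)\ge2$. Set
$$\hat\gamma(\zeta)=\hat g(\zeta)\,\frac{n_k}{n_k+\zeta_k},$$
and define $\gamma_{m,n}$ from $\gamma$ as $g_{m,n}$ was defined from $g$. The derivatives of $\hat\gamma$ are bounded uniformly in $n$, so $\gamma_{m,n}$ also satisfies (3). Comparing Fourier transforms shows that
$$g_{m,n}=(2\pi i\,sn_k)^{-1}\,\partial_k\gamma_{m,n}.$$
The distribution $\partial_k[(1-P)\psi]$ is a measure of total variation at most $3\|\nabla\psi\|_1$. Indeed, each of the two jumps contributes at most $\int|\psi(\pm h,x_2)|\,dx_2\le\|\partial_1\psi\|_1$. By Lemma 4.1(a),
$$\sum_m|\langle(1-P)\psi,g_{m,n}\rangle|\lesssim\frac sR\,\|\nabla\psi\|_1\lesssim\frac sR\,(R/L)^{1/2}.$$
Summing over $n\in Q$ proves (9).

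Now $z=Pz-(1-P)u$. Expanding $u$ in shearlets and using (9), we obtain
$$\|z\|_\Gamma\lesssim hL\|z\|_G+(L/R)^{1/2}\|u\|_\Psi.\tag{10}$$
By hypothesis $hML\to0$ and $M(L/R)^{1/2}\to0$. So all four coefficients in (7) and (10) tend to zero, and (1) follows. $\square$

## 8. Proof of Theorem 5.1

*Existence.* The pair $(\mathcal C_j,\mathcal T_j)$ has finite cost, because its coefficients are lattice samples of finitely many Schwartz functions. The cost dominates the $L^2$ norms and is weakly lower semicontinuous, and the constraint set is weakly closed. Hence a minimizer exists.

*The error.* Lemmas 2.1, 6.1 and 6.2 and Proposition 7.1 give, for every $N$,
$$\|\mathcal C_j^\star-\mathcal C_j\|_2+\|\mathcal T_j^\star-\mathcal T_j\|_2\le\|\mathcal C_j^\star-\mathcal C_j\|_\Psi+\|\mathcal T_j^\star-\mathcal T_j\|_G\lesssim R^{-N}.\tag{11}$$

*The denominators.* Substituting $\xi_2=R\tau$,
$$\mathcal C_j(x_1,y/R)=\iint\hat w(\xi_1)\,\frac{i\chi(R\tau)}{2\pi\tau}\,W(\xi_1/R,\tau)\,e^{2\pi i(x_1\xi_1+y\tau)}\,d\tau\,d\xi_1 .$$
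The region $|\xi_1|>R/16$ contributes $o(1)$, since $|\chi(R\tau)/\tau|\lesssim R$ and $\hat w$ decays rapidly. On the remaining region the integrand vanishes unless $\frac1{16}\le|\tau|\le\frac12$. By dominated convergence, uniformly in $x_1$ and $y$,
$$\mathcal C_j(x_1,y/R)\to w(x_1)\sigma(y),\qquad\hat\sigma(\tau)=\frac{iW(0,\tau)}{2\pi\tau}.$$
The function $\sigma$ is continuous and not identically zero. Thus $|\mathcal C_j|\gtrsim1$ on $I\times R^{-1}J$ for some fixed intervals $I$ and $J$. The interval $I$ can be centered at any point where $w\ne0$. Consequently
$$\|\mathcal C_j\|_2\gtrsim2^{-j},\qquad\text{and}\qquad\|P_j\mathcal C_j\|_2\gtrsim h_j^{1/2}2^{-j}\ \text{ if }w(0)\ne0.$$
Dividing (11) by these bounds, or by $h_j2^{-j}$, proves (i) and (ii).

For (iii), note that $\|Pg_{m,n}\|_2^2\lesssim hs\le hR$. Expanding in $G$ gives $\|Pf\|_2\lesssim(hR)^{1/2}\|f\|_G$, and (11) completes the proof. $\square$

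## 9. Necessity of the two corrections

This section is not used in the proof above.

### 9.1. The frequency cutoff

**Proposition 9.1.** *Take $\chi=\mathbf 1_{\{|\xi_2|\ge r\}}$ in (2). If $R\ge4r$, then every feasible pair in (Inp-Sep) has infinite cost.*

*Proof.* For fixed $j$, the elements of both frames are bounded in $L^1$. So a pair of finite cost lies in $L^1\times L^1$, and feasibility forces $(1-P)\mathcal C_j\in L^1$.

For $\varphi\in C_c^\infty(\{|x_1|>h\})$, the function $x_2\mapsto\int\mathcal C_j(x)\overline{\varphi(x_1)}\,dx_1$ is then integrable. Its Fourier transform is
$$\frac{i\chi(\xi_2)}{2\pi\xi_2}\int\hat w(\xi_1)W_j(\xi)\overline{\hat\varphi(\xi_1)}\,d\xi_1 .$$
This cannot have a jump, so the integral vanishes at $\xi_2=r$. Hence the inverse Fourier transform of $\hat w\,W_j(\cdot,r)$ is supported in $[-h,h]$. It is also band-limited, so it is zero. Thus the entire function $\hat w$ vanishes on $[R/8,R/4]$, contradicting $w\not\equiv0$. $\square$

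With the sharp cutoff, the theorem is therefore vacuous if solutions must have finite cost, and false if they need not. The proof of [2, Lemma 8.4] integrates by parts across $|\xi_2|=r$ without boundary terms, which is valid for a smooth cutoff.

The two versions of $\mathcal C_j$ differ by $O(R^{-N})$ in $L^2$ for every $N$, since their Fourier transforms differ only where $|\xi_2|\le r$ and $|\xi_1|\ge R/16$.

### 9.2. The width of the strip

**Proposition 9.2.** *Let $s_j=1$, and let $\alpha$ be sufficiently close to $2$. Let the texture and $(h_j)$ satisfy the hypotheses of Theorem 5.1, but suppose that (6) fails. Then there is a weight $w$ with $w(0)>0$ such that any solutions satisfy*
$$\limsup_{j\to\infty}\frac{\|P_j(\mathcal T_j^\star-\mathcal T_j)\|_2}{h_j2^{-j}}=\infty.$$

One may take $I_T=\{(4^p,0):p\ge1\}$ and $d_{(4^p,0)}=2^{-p}$. This texture meets all the conditions of [2] for large $j$. The idea is to hide in $w$ faint oscillations that the algorithm assigns to the texture.

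*Proof.* Write $\mathcal C_j[w]$ to show the dependence on $w$, and put $\delta_j[w]=\|\mathcal C_j[w]\|_{\Psi\setminus\Lambda}$. This is a seminorm in $w$. If $w$ is supported in $[-1,1]$, each derivative of $\hat w$ is $O(\|w\|_\infty)$, so $\delta_j[w]\le K_j\|w\|_\infty$ for some finite $K_j$.

*The weight.* Fix $b\in C_c^\infty(-1,1)$ with $0\le b\le1$ and $b(0)=1$. Put $\rho_j=3\cdot4^{j-2}$ and $b_j(t)=b(t)\cos(2\pi\rho_jt)$, and define
$$w=\frac b2+\sum_{k\ge1}a_kb_{j_k},\qquad a_k=4^{-kj_k}.$$
For any $1\le j_1<j_2<\cdots$, this function is smooth and satisfies $b/6\le w\le b$. Using the failure of (6) and Lemma 6.2, choose the $j_k$ successively so that
$$h_{j_k}\le a_k^2,\qquad\delta_{j_k}\Big[\frac b2+\sum_{k'<k}a_{k'}b_{j_{k'}}\Big]\le a_k,\qquad K_{j_{k'}}a_k\le2^{-k}a_{k'}\ \ (k'<k).$$
Now fix a large $k$, and write $j=j_k$, $a=a_k$ and $D=\mathcal C_j[b_j]$. Then $\delta_j[w-ab_j]\le2a$ and $h\le a^2\le R^{-2}$.

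*The algorithm treats $aD$ as texture.* On $n+[-1,1]^2$, each derivative of $\hat D$ is $O(\langle|n_1|-\rho_j\rangle^{-2}\langle n_2\rangle^{-1})$, and $\hat D$ vanishes there if $|n_2|>R$. By integration by parts, $\sum_m|\langle D,g_{m,n}\rangle|$ obeys the same bounds.

Enlarge the set $Q$ of Lemma 6.1 by all $n$ with $\big||n_1|-\rho_j\big|\le j$ and $|n_2|\le L/j$. This adds at most $19L$ points, so $Q$ stays admissible. Summing over the remaining $n$ gives
$$\|D\|_{G\setminus\Gamma}\lesssim j^{-1}\log R+\log(Rj/L),\qquad\text{so}\qquad\|D\|_{G\setminus\Gamma}\le c(2-\alpha)j+O(\log j),$$
with $c$ independent of $\alpha$. Apply Proposition 7.1 and Lemma 2.1 to the decomposition $f_j=\mathcal C_j[w-ab_j]+(\mathcal T_j+aD)$. If $4c(2-\alpha)<\frac15$, we obtain
$$\|\mathcal T_j^\star-\mathcal T_j-aD\|_G\le aj/5.\tag{12}$$

*The term $aD$ is visible in the strip.* Let $\mathcal F_2$ denote the Fourier transform in $x_2$, and put
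$$\lambda_t(f)=\int_{-R}^R|\mathcal F_2f(t,\xi_2)|\,d\xi_2.$$
Since $\lambda_t(g_{m,n})\le\|\hat g\|_1\le4$, we have $\lambda_t(f)\le\|f\|_G$.

The window $W_j$ equals $1$ when $\big||\xi_1|-\rho_j\big|\le R/16$ and $|\xi_2|\le R/4$. Therefore, uniformly for $|t|\le h$ and $r\le|\xi_2|\le R/4$,
$$2\pi|\xi_2|\,|\mathcal F_2D(t,\xi_2)|=|b_j(t)|+o(1)=1+o(1).$$
It follows that $\lambda_t(D)\ge(1+o(1))\pi^{-1}\log R\ge2j/5$. By (12), $\lambda_t(\mathcal T_j^\star-\mathcal T_j)\ge aj/5$ for all $|t|\le h$. Cauchy–Schwarz and Plancherel's theorem now give
$$\|P_j(\mathcal T_j^\star-\mathcal T_j)\|_2\ge\Big(\frac{2h}{2R}\Big)^{1/2}\frac{aj}5\ge\frac j5\,h\,2^{-j}.\qquad\square$$
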